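\documentclass{article}

\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}

\title{Deep ReLU Networks are Shallow, One Neuron at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the theorem of Villani and Schoots that three hidden
layers with extended real weights can reproduce any ReLU network exactly. The
proof is one induction on the number of neurons, and uses neither a
decomposition into linear regions nor any other prior result. It holds at every
input, including those on region boundaries, and shows that two hidden layers
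are enough.
\end{abstract}

\section{Introduction}

A deep ReLU network is hard to analyse because its nonlinearities are nested.
\citet{villani2023shallow} showed that, once infinite weights are allowed, three
levels of nesting account for every such network. We derive their theorem from
the fact that a ReLU either passes its input on or returns zero.

This paper provides:
\begin{enumerate}
    \item A self-contained proof of the theorem, which also saves a hidden layer
    (Section~\ref{sec:main}); and
    \item A recursion that lists the weights of the shallow network, with bounds
    on its width (Section~\ref{sec:implementation}).
\end{enumerate}

We know of two earlier routes to the theorem. The original proof starts from the
decomposition of a network into polyhedral regions and local linear models
\citep{sudjianto2020unwrapping}. It then spends one layer on half-spaces, one on
regions and one on selecting a model. More recently, \citet{brunck2026two}
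proved the much stronger statement that two hidden layers with \emph{finite}
weights suffice; see also \citet{zimmermann2026caterpillar} and
\citet{tallavarjula2026two}. Brunck et al.\ reduce to the maximum function by a
theorem of \citet{wang2005hinging}, and then use either homological algebra or a
combinatorial cancellation among polytopes.

Our ingredients are familiar. Silencing a neuron with an infinite weight is the
idea of \citet{villani2023shallow}. Splitting on the state of one neuron is
standard in verification \citep{katz2017reluplex} and in the conversion of
networks to decision trees
\citep{lee2020oblique,villani2023unwrapping,orfanos2023synthesizing}. We write
the split as a Boole--Shannon expansion in difference form, as in
\citet{bryant1995bmd}. Signed sums of indicators of closed polyhedra are a
classical tool \citep{barvinok2002convexity}, and \citet{khalife2024threshold}
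represent piece-wise linear functions as sums of affine functions times
indicators, using two threshold layers and a multiplicative shortcut. What we
add is the observation that the difference form of the split asks for exactly
the operation that an infinite weight performs at no cost in depth. The regions
therefore never have to be constructed.

\section{Background}\label{sec:background}

Throughout, $\sigma(t)=\max\{0,t\}$ acts on vectors entry by entry, and
$\ind{h\le 0}$ is the function equal to $1$ where $h(x)\le 0$ and to $0$
elsewhere.

\begin{definition}[ReLU Network]
A ReLU network with $L$ hidden layers is a map
\[ \cN = T_{L+1}\circ\sigma\circ T_L\circ\cdots\circ\sigma\circ T_1
   \colon \R^n\to\R^m, \qquad T_l(y)=W^{(l)}y+b^{(l)}. \]
Its weights are the entries of the matrices $W^{(l)}$. Each coordinate at which
$\sigma$ is applied is a hidden neuron.
\end{definition}

The given network has real parameters, while the shallow one may also have
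infinite weights. We use the usual arithmetic of the extended reals, with
$0\cdot(\pm\infty)=0$ as in \citet{villani2023shallow}. In particular
$\sigma(-\infty)=0$ and $\sigma(\infty)=\infty$. The expression $\infty-\infty$
will never arise. Villani and Schoots write the set of weights as
$\R\cup\{\infty\}$, and their construction uses $\infty$ with a minus sign. We
prove the theorem for either sign.

\begin{example}
Take $f(x)=\sigma(x_2+\sigma(x_1))$. The inner neuron acts as the identity if
$x_1>0$ and as zero otherwise, so
\[ f(x)=\sigma(x_2+x_1)+\ind{x_1\le 0}\,\bigl(\sigma(x_2)-\sigma(x_2+x_1)\bigr). \]
We have traded the inner ReLU for an indicator. An infinite weight can multiply
by this indicator; for instance,
$\ind{x_1\le 0}\,\sigma(x_2)=\sigma\bigl(\sigma(x_2)-\infty\cdot\sigma(x_1)\bigr)$.
\end{example}

\section{Finding a Shallow Network by Removing One Neuron at a Time}\label{sec:main}

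A neuron can receive any number of infinite weights, so the trade in the example
can be repeated without adding layers. This gives the theorem.

\begin{theorem}\label{thm:main}
Let $\cN\colon\R^n\to\R^m$ be a ReLU network. Then some ReLU network $\cS$ with
three hidden layers and extended real weights satisfies
\[ \cS(x)=\cN(x)\qquad\text{for every }x\in\R^n. \]
The infinite weights may be taken all equal to $+\infty$, or all equal to
$-\infty$. In the second case two hidden layers suffice.
\end{theorem}

\begin{proof}
Let $V$ be the set of finite real linear combinations of the functions
\begin{equation}\label{eq:block}
 g=\sigma\bigl(\sigma(a)-\infty\cdot\sigma(h_1)-\cdots-\infty\cdot\sigma(h_k)\bigr)
  =\sigma(a)\,\ind{h_1\le 0}\cdots\ind{h_k\le 0},
\end{equation}
where $k\ge 0$ and $a,h_1,\ldots,h_k\colon\R^n\to\R$ are affine. The two
expressions agree because both are $\sigma(a)$ where every $h_i\le 0$, and $0$
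elsewhere. The vector space $V$ contains each affine function
$a=\sigma(a)-\sigma(-a)$. It is also closed under multiplication by
$\ind{h\le 0}$ for affine $h$, which just appends $h$ to the list
$h_1,\ldots,h_k$.

We claim that \textbf{each output coordinate $f$ of a network lies in $V$}.
Allow each hidden neuron to apply $\sigma$, the identity or the zero map, and
induct on the number of neurons that apply $\sigma$. If there are none, $f$ is
affine. Otherwise, pick one in the earliest layer that has any. No $\sigma$
precedes it, so its input is an affine function $h$ of $x$. Let $f_1$ and $f_0$
be the outputs obtained by making this neuron apply the identity and the zero
map, respectively. Both lie in $V$ by induction. Since $f=f_1$ where $h>0$ and
$f=f_0$ where $h\le 0$,
\begin{equation}\label{eq:split}
 f=f_1+\ind{h\le 0}\,(f_0-f_1)\in V.
\end{equation}

It remains to \textbf{read off the network}. The middle expression in
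\eqref{eq:block} is a network with two hidden layers. Place side by side those
needed for the $m$ coordinates of $\cN$, and let the output layer take their
linear combinations. For exactly three hidden layers, insert a third with
identity weight matrix, which changes nothing since $g\ge 0$. For three hidden
layers with $+\infty$ in place of $-\infty$, compute each $g$ instead as
\[ g=\sigma\Bigl(\sigma\bigl(\sigma(a)\bigr)
   -\sigma\bigl(\infty\cdot\sigma(h_1)+\cdots+\infty\cdot\sigma(h_k)\bigr)\Bigr).
   \qedhere \]
\end{proof}

\begin{corollary}\label{cor:width}
If $\cN$ has $r$ hidden neurons, the two hidden layers can be given widths at
most $(2m+1)2^r$ and $2m\cdot 3^r$.
\end{corollary}

\begin{proof}
Remove the neurons in a fixed order, layer by layer. The induction then forms a
binary tree, common to all $m$ coordinates, with a function $h$ at each of its
$2^r-1$ internal nodes and $m$ affine outputs $a$ at each of its $2^r$ leaves.
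The first layer needs only one copy of each $\sigma(h)$ and each
$\sigma(\pm a)$. In the second layer, an affine output takes two terms of the
form \eqref{eq:block}, and each of the $r$ levels of \eqref{eq:split} at most
triples the number of terms.
\end{proof}

\section{Implementation}\label{sec:implementation}

The proof translates directly into a recursion. Encode the term $\varepsilon g$,
with $\varepsilon=\pm1$, by the triple $(\varepsilon,a,H)$, where
$H=\{h_1,\ldots,h_k\}$. To list the terms of an output coordinate $f$:
\begin{enumerate}
    \item If no neuron applies $\sigma$, return $(1,f,\emptyset)$ and
    $(-1,-f,\emptyset)$.
    \item Otherwise, form $h$, $f_1$ and $f_0$ as in the proof, and list the
    terms of $f_1$ and $f_0$.
    \item For each term $(\varepsilon,a,H)$ of $f_0$, return
    $(\varepsilon,a,H\cup\{h\})$. For each term $(\varepsilon,a,H)$ of $f_1$,
    return that term and $(-\varepsilon,a,H\cup\{h\})$.
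\end{enumerate}
Each triple is one neuron of the second layer, with output weight $\varepsilon$.
The procedure only composes affine maps, and solves no linear programs.

The width bound of \citet{villani2023shallow} depends on the number of regions
rather than on $r$. A bound of that kind follows by pruning our tree and using a
third layer much as they do. The \emph{activation pattern} of $x$ is the set of
hidden neurons of $\cN$ that are positive at $x$.

\begin{proposition}\label{prop:pruned}
If exactly $p$ activation patterns occur on $\R^n$, then $\cN$ is computed by a
ReLU network with weights in $\R\cup\{-\infty\}$ and three hidden layers of
widths $2n+p-1$, $2n+2p-2$ and $2pm$. \textbf{(Proof in the Appendix.)}
\end{proposition}

\section{Discussion}

Theorem~\ref{thm:main} rests on the two identities \eqref{eq:block} and
\eqref{eq:split}. They replace the polyhedral decomposition, the list of its
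half-spaces, the matrix matching regions to half-spaces and the block matrix
calculations of the original proof. Unlike the proofs with finite weights, ours
needs no reduction to maxima and no polytope geometry.

The subtraction in \eqref{eq:split} also takes care of boundaries. In its June
2023 form, the construction of \citet{villani2023shallow} selects a region when
a certain continuous function vanishes. That function vanishes on the closure of
the region as well, so at a shared boundary several local models are added
together. For $\cN(x)=1+\sigma(x)$, the models $1$ and $1+x$ are both selected
at $x=0$, and the output is $2$. That argument thus needs a further step to
break ties. In \eqref{eq:split} the cases $h>0$ and $h\le 0$ are complementary,
and only the closed one is ever tested.

\subsection{Limitations}

Our argument proves the theorem with extended real weights, and does not give
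the finite-weight theorem of \citet{brunck2026two}. There is an obstruction to
its doing so. If $\cN$ has integer parameters, then so does $\cS$, apart from
its infinite weights. With finite integer weights, however, the maximum of $n$
numbers requires $\lceil\log_2 n\rceil$ hidden layers \citep{haase2023lower}.

As in the original construction, the shallow network can be exponentially larger
than the deep one, and we have not tried to optimise
Corollary~\ref{cor:width}. With weights $-\infty$ all activations are finite,
whereas the version with $+\infty$ has infinite activations in its second layer.

\begin{thebibliography}{99}

\bibitem[Barvinok(2002)]{barvinok2002convexity}
Barvinok, A. (2002), \emph{A Course in Convexity}, Graduate Studies in
Mathematics 54, American Mathematical Society.

\bibitem[Brunck et~al.(2026)]{brunck2026two}
Brunck, F., Hertrich, C., Rue{\ss}, K., Stade, J. and Yehudayoff, A. (2026),
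`Two ReLU layers is all you need', arXiv:2610.28587.

\bibitem[Bryant and Chen(1995)]{bryant1995bmd}
Bryant, R.~E. and Chen, Y.-A. (1995), `Verification of arithmetic circuits with
binary moment diagrams', \emph{Design Automation Conference}.

\bibitem[Haase et~al.(2023)]{haase2023lower}
Haase, C., Hertrich, C. and Loho, G. (2023), `Lower bounds on the depth of
integral ReLU neural networks via lattice polytopes', \emph{International
Conference on Learning Representations}.

\bibitem[Katz et~al.(2017)]{katz2017reluplex}
Katz, G., Barrett, C., Dill, D.~L., Julian, K. and Kochenderfer, M.~J. (2017),
`Reluplex: An efficient SMT solver for verifying deep neural networks',
\emph{Computer Aided Verification}.

\bibitem[Khalife et~al.(2024)]{khalife2024threshold}
Khalife, S., Cheng, H. and Basu, A. (2024), `Neural networks with linear
threshold activations: structure and algorithms', \emph{Mathematical
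Programming}; arXiv:2111.08117.

\bibitem[Lee and Jaakkola(2020)]{lee2020oblique}
Lee, G.-H. and Jaakkola, T.~S. (2020), `Oblique decision trees from derivatives
of ReLU networks', \emph{International Conference on Learning Representations};
arXiv:1909.13488.

\bibitem[Orfanos and Lelis(2023)]{orfanos2023synthesizing}
Orfanos, S. and Lelis, L.~H.~S. (2023), `Synthesizing programmatic policies with
actor-critic algorithms and ReLU networks', arXiv:2308.02729.

\bibitem[Sudjianto et~al.(2020)]{sudjianto2020unwrapping}
Sudjianto, A., Knauth, W., Singh, R., Yang, Z. and Zhang, A. (2020), `Unwrapping
the black box of deep ReLU networks: interpretability, diagnostics, and
simplification', arXiv:2011.04041.

\bibitem[Tallavarjula and Rastegar(2026)]{tallavarjula2026two}
Tallavarjula, S. and Rastegar, S.~A. (2026), `Two hidden layers suffice for
exact ReLU representation', Zenodo preprint, doi:10.5281/zenodo.23377648.

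\bibitem[Villani and McBurney(2023)]{villani2023unwrapping}
Villani, M.~J. and McBurney, P. (2023), `Unwrapping all ReLU networks',
arXiv:2305.09424.

\bibitem[Villani and Schoots(2023)]{villani2023shallow}
Villani, M.~J. and Schoots, N. (2023), `Any deep ReLU network is shallow',
arXiv:2306.11827.

\bibitem[Wang and Sun(2005)]{wang2005hinging}
Wang, S. and Sun, X. (2005), `Generalization of hinging hyperplanes', \emph{IEEE
Transactions on Information Theory} 51(12), 4425--4431.

\bibitem[Zimmermann(2026)]{zimmermann2026caterpillar}
Zimmermann, J.~P. (2026), `Two hidden layers suffice: the caterpillar net',
arXiv:2610.26795.

\end{thebibliography}

\section*{Appendix}

\subsection*{Proof of the Width Bound in Section~\ref{sec:implementation}}

Theorem~\ref{thm:main} does not depend on this appendix.

\begin{proof}[Proof of Proposition~\ref{prop:pruned}]
Send an input $x$ down the tree of Corollary~\ref{cor:width}, moving to $f_1$
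when $h(x)>0$ and to $f_0$ otherwise. These moves change no neuron's value at
$x$. Hence the path records the activation pattern of $x$, and the affine
outputs at its leaf agree with $\cN$ at $x$. Exactly $p$ leaves are therefore
reached by some input, and the paths to them branch at exactly $p-1$ nodes. Two
such paths first differ at a branching node, so $x$ reaches one of these leaves
if and only if it meets the requirements at the branching nodes on the path to
that leaf.

The first layer holds $\sigma(\pm x_i)$ for $i=1,\ldots,n$, and $\sigma(h)$ for
each branching node. The second layer copies the first and adds, for each
branching node, the neuron
$\sigma(1-\infty\cdot\sigma(h))=\ind{h\le 0}$.

The third layer has two neurons for each of the $m$ affine outputs $a$ at each
of the $p$ leaves. Their finite weights and biases form $a(x)$ and $-a(x)$,
using $x_i=\sigma(x_i)-\sigma(-x_i)$. For each branching node on the path to the
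leaf, both neurons also receive a weight $-\infty$. It comes from the copy of
$\sigma(h)$ if the path requires $h\le 0$, and from $\ind{h\le 0}$ if the path
requires $h>0$. In each case the sending neuron is positive exactly when the
requirement fails. The pair thus outputs $\sigma(a(x))$ and $\sigma(-a(x))$ if
$x$ reaches the leaf, and two zeros otherwise. Output weights $1$ and $-1$ now
give $\cN(x)$.
\end{proof}

\end{document}
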